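\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An Elementary Proof of Global Optimality for Planar Fixed-Time Impact on a Stationary Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with steering a constant-speed vehicle in the plane to a stationary target at a prescribed feasible time with least control effort, the control being unbounded and the final heading free. Wang, Chen, Wang, and Li stated that the optimal trajectories coincide with the solutions of a two-parameter system, stopped when the velocity first becomes collinear with the line of sight. We give a short, self-contained proof of both inclusions, with the printed formula for the stopping time corrected so that it detects the look angle $\pi$ as well as $0$. One inclusion needs only a Lagrange multiplier and a reflection. The other, which was originally asserted without proof, follows from an identity expressing the excess effort of any competing trajectory as the integral of two squares. The same identity shows that the optimal trajectory is unique up to a possible mirror image. No maximum principle, elliptic function, or conjugate-point analysis is used.
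\end{abstract}

\section{Introduction}\label{SE:intro}

Guidance with a prescribed impact time has been studied widely since the work of Jeon, Lee, and Tahk \cite{Jeon}. When the control effort is to be minimized under the nonlinear kinematics, several trajectories may satisfy the first-order conditions for the same data, and one has to decide which is best. For free final time, Chen and Shima \cite{ChenShima} reduced those conditions to a scalar equation. For fixed final time, Merkulov, Weiss, and Shima \cite{Merkulov} replaced the kinematics by a quadratic approximation and proved that the approximate problem has, in general, a unique solution.

The exact fixed-time problem was treated by Wang, Chen, Wang, and Li \cite{Wang}. From Pontryagin's Maximum Principle (PMP) and a reflection, they deduced that the velocity along an optimal trajectory is not collinear with the Line of Sight (LOS) at any intermediate time \cite[Lemma 1]{Wang}. Their main result \cite[Lemmas 4 and 5]{Wang} is that a two-parameter system, propagated backward from the target until the first collinearity, produces all the optimal trajectories and no others. The second half of this result amounts to saying that the necessary conditions are sufficient for global optimality. In \cite{Wang} it is attributed to the definition of the system, although that definition ensures only the necessary conditions. Later work on variants of the problem obtained local optimality from disconjugacy conditions \cite{Wu,WangChen}, or showed that the generated trajectories are extremals \cite{Lu}.

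The problem is also that of Euler's elastica with one end clamped and the other pinned, whose equilibria were computed with elliptic integrals by Singh and Goss \cite{Singh}. The closest global results concern other boundary conditions. Sachkov and Sachkova \cite{Sachkov} reduced the generic problem with two clamped ends to two candidates. Yoshizawa \cite{Yoshizawa} found the minimizers for two pinned ends by listing all critical points. Miura and Wheeler \cite{Miura} proved that an elastica with nonconstant monotone curvature is the unique minimizer for its clamped data. These arguments rest on the description of elasticae by elliptic functions. We know of no earlier complete proof of the result stated in \cite{Wang}.

The present paper proves that result without solving or classifying the extremals. The underlying observation is that the control effort is a convex functional of the \emph{squared range}. Consequently, an extremal with no intermediate collinearity can be compared with every other trajectory by completing a square (cf.\ Lemma \ref{LE:identity}). This one computation gives global optimality, the exact number of optimal controls, and the bound of \cite[Lemma 2]{Wang} on their zeros (cf.\ Lemma \ref{LE:unique}). For the necessary conditions, the Lagrange multiplier rule replaces both the PMP and the normality result that \cite{Wang} takes from \cite{ChenShima} (cf.\ Lemma \ref{LE:necessary}).

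No result of the cited papers is assumed, but several ideas are borrowed. The parameterized system and the reflection are due to \cite{Wang}, and a similar reflection appears in \cite{Miura}. Describing a curve by the distances from a fixed point to the curve and to its tangent is the classical method of pedal coordinates. Completing a square with the help of a nonvanishing solution goes back to Legendre, Jacobi, and Picone \cite{Picone}. To our knowledge, the identity in Lemma \ref{LE:identity} is new.

Section \ref{SE:problem} states the problem, and Section \ref{SE:char} characterizes its solutions. The main theorem is given in Section \ref{SE:main}. Section \ref{SE:example} shows by an example why the printed stopping time must be corrected, and Section \ref{SE:conclusions} concludes. The proofs are collected in two appendices.

\section{Problem Formulation}\label{SE:problem}

Place the target at the origin and scale the speed to one. The position $(x,y)\in\mathbb{R}^2$ and the heading angle $\theta\in\mathbb{R}$ obey
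\begin{equation}
\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=u.
\label{EQ:kin}
\end{equation}
We study the following Optimal Control Problem (OCP).

\begin{problem}
Fix an initial state $(x_0,y_0,\theta_0)$ and a time $t_f>0$. Call $u\in L^2(0,t_f)$ admissible if the corresponding solution of Eq.~\eqref{EQ:kin} satisfies $x(t_f)=y(t_f)=0$. Among the admissible controls, minimize
\[
J(u)=\frac12\int_0^{t_f}u^2\,\mathrm{d}t .
\]
\end{problem}

The OCP is \emph{feasible} if an admissible control exists. Controls that agree almost everywhere are identified, and \emph{optimal} always means globally optimal. If the straight flight $u\equiv0$ is admissible, it is clearly the only optimal control.

Write $(x,y)=r(\cos\lambda,\sin\lambda)$. For $r>0$, the look angle is $\sigma=\pi+\lambda-\theta$ modulo $2\pi$. Instead of $(r,\sigma)$ we shall mostly use
\begin{equation}
g=x\cos\theta+y\sin\theta=-r\cos\sigma,\qquad
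h=x\sin\theta-y\cos\theta=r\sin\sigma ,
\label{EQ:gh}
\end{equation}
whose Cartesian expressions remain meaningful at $r=0$. The number $h$ is the signed distance from the target to the tangent line. Thus, for $r>0$, we have $h=0$ exactly when the velocity is collinear with the LOS. Along any trajectory, Eq.~\eqref{EQ:kin} gives
\begin{equation}
g^2+h^2=r^2,\qquad \frac{\mathrm{d}}{\mathrm{d}t}\frac{r^2}{2}=g,\qquad \dot g=1-uh,\qquad \dot h=ug .
\label{EQ:dgh}
\end{equation}

\section{Characterizations of the Optimal Trajectories}\label{SE:char}

This section gives conditions that are necessary and sufficient for optimality, and then introduces the parameterized system and the optimal control command. Its three lemmas are proved in Appendix \ref{AP:A}.

\subsection{Optimality Conditions}

An admissible control and its trajectory are called \emph{extremal} if there are constants $p_x$ and $p_y$ such that
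\begin{equation}
u(t)=p_x\,y(t)-p_y\,x(t),\qquad t\in[0,t_f].
\label{EQ:ext}
\end{equation}
Substituting Eq.~\eqref{EQ:ext} into Eq.~\eqref{EQ:kin} yields a differential equation with an analytic right-hand side. Hence extremal controls and their trajectories are real analytic on $[0,t_f]$.

\begin{lemma}\label{LE:necessary}
A feasible OCP has an optimal control. Every optimal control $u\not\equiv0$ is extremal, and its trajectory satisfies $h(t)\neq0$ for all $t\in(0,t_f)$.
\end{lemma}

To see why the converse should hold, set $q=r^2/2$. Wherever $h\ne0$, Eq.~\eqref{EQ:dgh} gives
\[
u^2=\frac{(1-\ddot q)^2}{2q-\dot q^{\,2}} .
\]
The right-hand side is the square of an affine function divided by a positive concave function, so it is convex in $(q,\dot q,\ddot q)$. The next lemma is an exact form of this convexity, and is verified by direct computation.

\begin{lemma}\label{LE:identity}
Let $u$ be an extremal control with $h(t)\neq0$ for all $t\in(0,t_f)$. Let $\tilde u$ be any admissible control of the same OCP, and mark the quantities along its trajectory with a tilde. Then
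\begin{equation}
J(\tilde u)-J(u)=\frac12\int_0^{t_f}\left[\Big(\tilde u-\frac{u}{h}\,\tilde h\Big)^2+\Big(\frac{u}{h}\Big)^2(\tilde g-g)^2\right]\mathrm{d}t .
\label{EQ:identity}
\end{equation}
In particular, $u$ is optimal.
\end{lemma}

The competing trajectory is arbitrary: it may form loops, pass through the target early, or have a look angle that changes sign. Together, Lemmas \ref{LE:necessary} and \ref{LE:identity} say that \emph{an admissible control $u\not\equiv0$ is optimal if and only if it is extremal and $h$ has no zero in $(0,t_f)$.} The same computation has two further consequences.

\begin{lemma}\label{LE:unique}
Let $u\not\equiv0$ be optimal. If $h(0)\neq0$, there is no other optimal control. If $h(0)=0$, the only other one is $-u$, and along its trajectory $h$ is replaced by $-h$. In both cases, $u$ has at most one zero in $(0,t_f)$.
\end{lemma}

\subsection{Parameterized System}

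Following \cite{Wang}, we trace the extremals backward from the target. For $\alpha>0$ and $\beta\in(-\pi,\pi]$, let $(X,Y,\Theta)(s,\alpha,\beta)$ be the solution of
\begin{equation}
X'=-\cos\Theta,\qquad Y'=-\sin\Theta,\qquad \Theta'=-U,\qquad U:=\alpha(Y\cos\beta-X\sin\beta),
\label{EQ:par}
\end{equation}
that starts from $(0,0,0)$ at $s=0$. The prime denotes differentiation in the time-to-go $s$. The solution exists for all $s\ge 0$ because $|X|,|Y|\le s$. Let $R$, $G$, and $H$ be the values of $r$, $g$, and $h$ at the state $(X,Y,\Theta)$, and put $\Sigma=\arccos(-G/R)$ when $R>0$.

If $\sin\beta=0$, the solution is the straight line $(-s,0,0)$, with $U\equiv H\equiv0$. For any $\beta$, we have $H'=-UG$, $U=\alpha s\sin\beta+O(s^2)$, and $G=-s+O(s^2)$, so that
\begin{equation}
H=\tfrac13\,\alpha s^3\sin\beta+O(s^4)\qquad\text{as } s\to0 .
\label{EQ:H}
\end{equation}
On the parameter set $\Lambda=(0,+\infty)\times[0,\pi]$, define the stopping time
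\begin{equation}
T(\alpha,\beta)=
\begin{cases}
\inf\{s>0\mid H(s,\alpha,\beta)=0\}, & 0<\beta<\pi,\\
+\infty, & \beta\in\{0,\pi\},
\end{cases}
\label{EQ:T}
\end{equation}
with $\inf\varnothing=+\infty$. For $0<\beta<\pi$, Eq.~\eqref{EQ:H} shows that $T>0$ and that $H>0$ on $(0,T)$.

\subsection{Optimal Control Command}

The OCP is invariant under rotations about the target. For a positive initial range, it is therefore determined by the current range $r_c$, the current look angle $\sigma_c$, and the time-to-go $t_g$. A reflection in a line through the target changes the signs of $\sigma$ and $u$, so it is enough to consider
\[
\mathcal F_P=\{(r_c,\sigma_c,t_g)\mid r_c>0,\ \sigma_c\in[0,\pi],\ t_g>0,\ \text{and the OCP is feasible}\}.
\]
By Lemmas \ref{LE:necessary} and \ref{LE:unique}, an OCP with data in $\mathcal F_P$ has exactly one optimal trajectory along which $h\geq0$. This includes straight flight, for which $h\equiv0$. The \emph{optimal control command} $C(r_c,\sigma_c,t_g)$ is the initial value of the control of that trajectory. A second optimal trajectory exists only when $\sigma_c\in\{0,\pi\}$ and the flight is not straight. It is then the mirror image of the first, and its command is $-C$.

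\section{Solution Space of the OCP}\label{SE:main}

We can now state the main result, whose two parts correspond to Lemmas 4 and 5 of \cite{Wang}.

\begin{theorem}\label{TH:main}
Let $T$ be given by Eq.~\eqref{EQ:T}.
\begin{itemize}
\item[(i)] For every $(r_c,\sigma_c,t_g)\in\mathcal F_P$, there is $(\alpha,\beta)\in\Lambda$ such that $t_g\le T(\alpha,\beta)$ and
\[
r_c=R(t_g,\alpha,\beta),\qquad \sigma_c=\Sigma(t_g,\alpha,\beta),\qquad C(r_c,\sigma_c,t_g)=U(t_g,\alpha,\beta).
\]
\item[(ii)] For every $(\alpha,\beta)\in\Lambda$ and every finite $t_g$ with $0<t_g\le T(\alpha,\beta)$, the trajectory
\begin{equation}
(x,y,\theta)(t)=(X,Y,\Theta)(t_g-t,\alpha,\beta),\qquad t\in[0,t_g],
\label{EQ:rev}
\end{equation}
is optimal for its initial state and the final time $t_g$. If $R(t_g,\alpha,\beta)>0$, which is automatic for $t_g<T(\alpha,\beta)$, then
\[
(R,\Sigma,t_g)\in\mathcal F_P\qquad\text{and}\qquad C(R,\Sigma,t_g)=U,
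\]
where $R$, $\Sigma$, and $U$ are evaluated at $(t_g,\alpha,\beta)$.
\end{itemize}
\end{theorem}

Appendix \ref{AP:B} contains the proof. The statement makes explicit three conventions that the formulation in \cite{Wang} also needs: straight flight is never stopped, $\Sigma$ is used only where $R>0$, and $C$ refers to the trajectory with $h\ge0$ when two mirror images are optimal. It also makes one correction. The formula printed in \cite{Wang} stops at the first time when $\cos\Sigma=1$, whereas the accompanying text and \cite[Lemma 1]{Wang} call for $|\cos\Sigma|=1$. Eq.~\eqref{EQ:T} expresses the latter condition through $H=0$, as is also done in \cite{Lu}.

\section{An Example on the Stopping Time}\label{SE:example}

The correction cannot be avoided. Take the initial state $(1,0,0)$, so that $r_c=1$ and $\sigma_c=\pi$, and take $t_g=1+3\pi/2$. These data are feasible: a left turn with $u=1$ for the time $3\pi/2$ ends at $(0,1)$ heading toward the origin, and a straight segment of length one follows.

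Theorem \ref{TH:main}(i) gives $(\alpha,\beta)$ with $t_g\le T(\alpha,\beta)$ and $\Sigma(t_g,\alpha,\beta)=\pi$. This solution is not straight, so $H>0$ on $(0,t_g)$. By continuity, $\cos\Sigma\ne1$ on $(0,t_g+\delta]$ for some $\delta>0$. A rule that stops only at $\cos\Sigma=1$ would therefore accept the trajectory of duration $t_g+\delta$. That trajectory has $h=0$ at an intermediate time, and by Lemma \ref{LE:necessary} it is not optimal.

\section{Conclusions}\label{SE:conclusions}

The planar minimum-effort problem with a stationary target, a fixed feasible impact time, unbounded control, and free final heading was considered. Apart from straight flight, a trajectory was shown to be globally optimal exactly when its control is a linear function of position and no intermediate tangent line meets the target (cf.\ Lemmas \ref{LE:necessary} and \ref{LE:identity}). Sufficiency and uniqueness up to a mirror image both came from completing one square in terms of the squared range. It followed that the parameterized system of \cite{Wang}, stopped according to Eq.~\eqref{EQ:T}, generates precisely the optimal control commands (cf.\ Theorem \ref{TH:main}).

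\appendix

\section{Proofs for Section \ref{SE:char}}\label{AP:A}

\noindent\textbf{Proof of Lemma \ref{LE:necessary}.}
Write $z=x+\mathrm{i}y$, and let $E(u)=z(0)+\int_0^{t_f}e^{\mathrm{i}\theta}\,\mathrm{d}t$ be the final position, where $\theta(t)=\theta_0+\int_0^tu$. A minimizing sequence has a subsequence that converges weakly in $L^2$. Its headings converge pointwise, so the limit is admissible by dominated convergence. The limit is optimal because $J$ is weakly lower semicontinuous.

Let $u\not\equiv0$ be optimal. The map $E\colon L^2\to\mathbb{C}=\mathbb{R}^2$ is continuously differentiable. Integrating by parts with $z(t_f)=0$ gives
\[
DE(u)v=\int_0^{t_f}\mathrm{i}\,\dot z(t)\Big(\int_0^tv\Big)\mathrm{d}t=\int_0^{t_f}(y-\mathrm{i}x)\,v\,\mathrm{d}t .
\]
If $DE(u)$ were not onto, the path would lie in a line. Its continuous unit velocity would then be constant, contrary to $u\not\equiv0$. Hence the Lagrange multiplier rule applies: there are constants $p_x,p_y$ with $\int uv=\int(p_xy-p_yx)v$ for all $v\in L^2$. This is Eq.~\eqref{EQ:ext}.

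Suppose that $h(\bar t)=0$ for some $\bar t\in(0,t_f)$, so that the tangent line at $\bar t$ contains the target. Let $\hat u=u$ on $[0,\bar t]$ and $\hat u=-u$ afterward. This reflects the rest of the path in that line, so $\hat u$ is admissible and $J(\hat u)=J(u)$. Thus $\hat u$ is a nonzero optimal control too, and both $u$ and $\hat u$ are analytic. But $u-\hat u$ vanishes on $(0,\bar t)$ and $u+\hat u$ vanishes on $(\bar t,t_f)$. Both therefore vanish identically, which contradicts $u\not\equiv0$. $\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{LE:identity}.}
Put $a=p_x\cos\theta+p_y\sin\theta$. Eq.~\eqref{EQ:ext} gives $\dot u=p_x\sin\theta-p_y\cos\theta$. Differentiating again, and using Eq.~\eqref{EQ:gh}, we obtain
\begin{equation}
\ddot u=au,\qquad \dot u\,g-ah=p_xy-p_yx=u .
\label{EQ:u}
\end{equation}
On $(0,t_f)$, define $w=u/h$ and $m=\dot u/h$. From $\dot h=ug$ and Eq.~\eqref{EQ:u},
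\begin{equation}
\dot w=m-w^2g,\qquad \dot m=\frac{u\,(ah-\dot u g)}{h^2}=-w^2 .
\label{EQ:wm}
\end{equation}

\emph{Completing the square.} Let $d=(\tilde r^2-r^2)/2$. Applying Eq.~\eqref{EQ:dgh} to both trajectories gives
\begin{equation}
\dot d=\tilde g-g,\qquad \ddot d=uh-\tilde u\tilde h,\qquad \tilde h^2=h^2+2d-2g\dot d-\dot d^{\,2}.
\label{EQ:d}
\end{equation}
The function $B=w\dot d-md$ is locally absolutely continuous on $(0,t_f)$. By Eq.~\eqref{EQ:wm}, its derivative is $\dot B=w\ddot d+w^2(d-g\dot d)$. Hence, almost everywhere,
\begin{align*}
(\tilde u-w\tilde h)^2+w^2\dot d^{\,2}
&=\tilde u^2-2w(uh-\ddot d)+w^2(h^2+2d-2g\dot d)\\
&=\tilde u^2-u^2+2\dot B .
\end{align*}
Integrate over compact intervals increasing to $(0,t_f)$. Eq.~\eqref{EQ:identity} follows by monotone convergence, provided that $B=(u\dot d-\dot u d)/h$ tends to zero at both ends.

\emph{The ends.} Let $\tau\in\{0,t_f\}$. The two trajectories have the same $r$, $g$, and $h$ at $\tau$, so $d(\tau)=\dot d(\tau)=0$. This settles the case $h(\tau)\ne0$.

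Suppose that $h(\tau)=0$. Then $|g(\tau)|=r(\tau)$, $\dot g(\tau)=1$, and $u(\tau)=\dot u(\tau)g(\tau)$ by Eq.~\eqref{EQ:u}. Moreover, $\dot u(\tau)\neq0$, since otherwise $u(\tau)=\dot u(\tau)=0$ and $\ddot u=au$ would force $u\equiv0$, and hence $h\equiv0$. Set $k=0$ if $r(\tau)>0$, and $k=1$ if $r(\tau)=0$. Then $u$ and $g$ have order of vanishing exactly $k$ at $\tau$. Since $\dot h=ug$, the order of $h$ is exactly $2k+1$.

Let $I$ be the interval between $\tau$ and $t$, let $s=|t-\tau|\to0$, and put $\varepsilon=\int_I(|u|+|\tilde u|)$. By the Cauchy--Schwarz inequality, $\varepsilon^2\le s\int_I(|u|+|\tilde u|)^2=o(s)$. As the speed is one, $|g|,|\tilde g|\le r(\tau)+s=O(s^k)$ on $I$. Integrate from $\tau$, first $\dot h=ug$ for both trajectories and then $\ddot d=uh-\tilde u\tilde h$ twice. Uniformly on $I$, this gives
\[
h,\tilde h=O(s^k\varepsilon),\qquad \dot d=O(s^k\varepsilon^2),\qquad d=O(s^{k+1}\varepsilon^2).
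\]
Because $k+1\geq 2k$, we have $u\dot d-\dot ud=O(s^{2k}\varepsilon^2)$. Dividing by $h(t)$ yields $B(t)=O(\varepsilon^2/s)\to0$. $\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{LE:unique}.}
By Lemma \ref{LE:necessary}, $u$ satisfies the hypotheses of Lemma \ref{LE:identity}. Being analytic and nonzero, it has finitely many zeros. If $\tilde u$ is also optimal, Eq.~\eqref{EQ:identity} therefore gives $\tilde g=g$ and $\tilde u=u\tilde h/h$. Then $d\equiv0$, and $\tilde h^2=h^2$ by Eq.~\eqref{EQ:d}. The continuous function $\tilde h/h$ is thus identically $1$ or identically $-1$ on $(0,t_f)$, so $\tilde u=\pm u$. The trajectory of $-u$ is the mirror image of that of $u$ in the initial tangent line. It ends at the target exactly when this line contains the target, that is, when $h(0)=0$. In that case the reflection changes the sign of $h$.

By Eq.~\eqref{EQ:wm}, $m=\dot u/h$ is strictly decreasing, so $\dot u$ has at most one zero in $(0,t_f)$. Since $u(t_f)=0$ by Eq.~\eqref{EQ:ext}, Rolle's theorem leaves $u$ at most one zero in $(0,t_f)$. $\square$

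\section{Proof for Section \ref{SE:main}}\label{AP:B}

\noindent\textbf{Proof of Theorem \ref{TH:main}.}
(i) Take the optimal trajectory with $h\ge0$, and rotate it about the target so that $\theta(t_g)=0$. If it is straight, it satisfies Eq.~\eqref{EQ:rev} with $(\alpha,\beta)=(1,0)$, for which $T=+\infty$. Otherwise, by Lemma \ref{LE:necessary}, it has $h>0$ on $(0,t_g)$ and satisfies Eq.~\eqref{EQ:ext} with $(p_x,p_y)=\alpha(\cos\beta,\sin\beta)$ for some $\alpha>0$ and $\beta\in(-\pi,\pi]$. Its time reversal then solves Eq.~\eqref{EQ:par}, so Eq.~\eqref{EQ:rev} holds again. Here $\sin\beta\neq0$ because the trajectory is not straight. Since $H>0$ on $(0,t_g)$, Eq.~\eqref{EQ:H} gives $0<\beta<\pi$, and Eq.~\eqref{EQ:T} gives $t_g\le T(\alpha,\beta)$. In both cases, evaluating the state and the control at $t=0$ yields the three equalities.

(ii) The trajectory in Eq.~\eqref{EQ:rev} is extremal, with control $u(t)=U(t_g-t)$ and with $h(t)=H(t_g-t)\ge0$. If $\beta\in\{0,\pi\}$, its effort is zero, so it is optimal. Otherwise $h>0$ on $(0,t_g)$, and it is optimal by Lemma \ref{LE:identity}. When $R(t_g)>0$, its initial look angle lies in $[0,\pi]$ and so equals $\Sigma(t_g)$. The definitions of $\mathcal F_P$ and $C$ then give the stated formulas. Finally, for $t_g<T$ we have $R(t_g)=t_g>0$ in the straight case, and $R(t_g)\ge H(t_g)>0$ otherwise. $\square$

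\end{document}
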